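# Orienting Partially Directed Graphical Models with Matrix Multiplication Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially directed acyclic graph (PDAG) describes a set of causal DAGs, its consistent extensions. Two basic tasks are to find such an extension, or report that there is none, and to compute the maximal orientation, which directs every edge on which all extensions agree. The published algorithms for both tasks are sequential and take cubic time in the worst case. We solve both deterministically with $O(n^{\omega+\varepsilon})$ work and $O(\log^2 n)$ parallel depth, where $\omega<2.372$ is the exponent of matrix multiplication. The same computation finds all ancestral relations shared by the extensions. We also show that maximal orientation has the same exponent as Boolean matrix multiplication and that extendability is NL-complete. For graphs with $m$ edges, we lower the sequential time for both tasks from $O(n+m^{3/2})$ to $O(n+m^{1.407})$.

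## 1 Introduction

Data and background knowledge usually determine only some edge directions of a causal DAG. What is known is recorded in a PDAG, and the DAGs that remain possible are its *consistent extensions*. Structure learning, intervention design and effect estimation repeatedly need either one of these DAGs or the *maximal orientation*, which summarizes all of them.

The standard methods for these tasks proceed step by step. An extension is built by deleting one vertex at a time, and whether a vertex may be deleted depends on the earlier deletions. The maximal orientation is built by applying the rules of Meek (1995), and each new arc may enable further applications. These chains of dependencies obstruct both fast matrix multiplication and parallel computation. We show that they can be replaced by ordinary reachability in a digraph on the $n$ input vertices.

**Previous Work.** Dor and Tarsi (1992) solved the extension problem in time $O(n^4)$. Wienöbst, Bannach and Liśkiewicz (2021) solved both tasks in time $O(n+dm)$, where $d$ is the degeneracy of the skeleton. In the worst case this is $O(n^3)$, or $O(n+m^{3/2})$. Their maximal orientation algorithm builds on Chickering (1995). They also reduced triangle detection to extendability. This gives a conditional cubic lower bound for combinatorial algorithms, but does not exclude a speedup by matrix multiplication. The main theorem of Luttermann, Wienöbst and Liśkiewicz (2023), our starting point, gives a simpler extension algorithm with expected time $O(n^3)$.

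On the structural side, Safaeian, Salehkaleybar and Tabandeh (2022) study how the Meek rules can be executed separately. Fang, Zhao, Liu and He (2022) characterize maximal orientations, and we use part of their characterization. We also use an argument from the convexity theory of chordal graphs (Farber and Jamison, 1986). We know of no earlier algorithm for maximal orientation with exponent below three, and of no polylogarithmic-depth, polynomial-work algorithm for either task.

**Our contributions.** The main result, Theorem 2, is a deterministic algorithm with $O(n^{\omega+\varepsilon})$ work and $O(\log^2 n)$ depth. It decides extendability and, for extendable inputs, returns an extension, the maximal orientation and all definite ancestral relations. It rests on Theorem 1: a PDAG is extendable if and only if one explicitly defined graph is chordal and another is acyclic. Theorem 3 gives the corresponding hardness results, and Theorem 4 treats sparse graphs.

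| Task | Previous bound | This paper |
|---|---|---|
| Extension and maximal orientation | $O(n^3)$, sequential | $O(n^{\omega+\varepsilon})$ work, $O(\log^2 n)$ depth |
| The same, in terms of $m$ | $O(n+m^{3/2})$ | $O(n+m^{2\omega/(\omega+1)+\varepsilon})$ |
| Maximal orientation, given an extension | $O(n+dm)$ | $O(n+mk^{(\omega-1)/2+\varepsilon})$ |
| Deciding extendability | in P | NL-complete |

Here $k\le d+1$ is the clique number of the skeleton and $\varepsilon>0$ is any constant. The numerical exponents in this paper use $\omega<2.372$ (Alman et al., 2025). With the bound $\omega\le 9/4$ of a recent preprint (OpenAI, 2026), the first two rows have exponents $9/4$ and $18/13$.

## 2 Preliminaries

Let $G=(V,A,E)$ have $n$ vertices, arcs $A$ and undirected edges $E$, with $m=|A|+|E|$ and at most one edge per pair of vertices. It is a PDAG if $A$ has no directed cycle. We write $u\sim v$ for adjacency by an edge of either kind, $N(v)$ for the set of neighbors, and $N[v]=N(v)\cup\{v\}$.

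A triple $(x,u,y)$ of distinct vertices is *unshielded* if $x\sim u\sim y$ and $x\not\sim y$. An unshielded triple is a *v-structure* if $x\to u\leftarrow y$ in $G$, and *open* otherwise. We identify relations on $V$ with digraphs and with Boolean matrices. A linear order $<$ *extends* a relation $X$ if $u<v$ for all $(u,v)\in X$.

**Definition 1.** A *consistent extension* of $G$ is a DAG obtained by directing the edges in $E$ without creating a v-structure. The set of these DAGs is $[G]$, and $G$ is *extendable* if $[G]\neq\emptyset$. A linear order on $V$ is *consistent* if it extends $A$ and satisfies $u<\max(x,y)$ for every open triple $(x,u,y)$.

The consistent orders are exactly the topological orders of the DAGs in $[G]$. For extendable $G$, write $u\preceq v$ if $u\le v$ in every consistent order. Equivalently, $u$ is an ancestor of $v$ in every DAG in $[G]$, and we call $u$ a *definite ancestor* of $v$. The maximal orientation $\mathrm{MPDAG}(G)$ directs an edge $uv$ as $u\to v$ exactly when $u\preceq v$.

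**Problem 1 (EXT).** Given $G$, return some $D\in[G]$, or $\bot$ if $[G]=\emptyset$.

**Problem 2 (MAX-ORIENT).** Given $G$, return $\mathrm{MPDAG}(G)$, or $\bot$ if $[G]=\emptyset$.

Now let $H$ be an undirected graph. It is *chordal* if it has no induced cycle of length at least four. A vertex is *simplicial* if its neighbors form a clique. The *boundary* $\partial Z$ of a vertex set $Z$ consists of the vertices outside $Z$ with a neighbor in $Z$. A walk is *unshielded* if any three consecutive vertices form an induced path.

An order is *perfect* for $H$ if, for every vertex $w$, the set $K_w$ of earlier neighbors is a clique. In a perfect order, the latest vertex of an induced path is one of its ends. We say that $u$ is *between* $x$ and $y$ if $u$ is an inner vertex of an induced $x$–$y$ path of $H$. Thus, in a perfect order,

$$u \text{ between } x \text{ and } y\quad\Longrightarrow\quad u<\max(x,y). \tag{1}$$

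If $K_w\ne\emptyset$, let $p(w)$ be the latest vertex of $K_w$. The pointers $p$ form the *elimination forest*. Since $K_w$ is a clique,

$$K_w\subseteq K_{p(w)}\cup\{p(w)\}. \tag{2}$$

**Fact 1** (Dirac, 1961; see Golumbic, 1980). *A graph $H$ is chordal if and only if it has a perfect order. If $H$ is chordal, then:*

*(a) Every inclusion-minimal set $K$ separating two vertices $x,y$ is a clique. The components of $H-K$ containing $x$ and $y$ both have boundary $K$.*

*(b) If $K$ is a clique, possibly empty, every component $Z$ of $H-K$ contains a simplicial vertex of $H$.*

*(c) Every unshielded walk is an induced path.*

For (b), apply to $H[Z\cup K]$ Dirac's theorem that a chordal graph is complete or has two nonadjacent simplicial vertices. For (c), a closest pair of nonconsecutive positions holding equal or adjacent vertices would give an induced cycle of length at least four.

Our parallel model is the CRCW PRAM with $O(\log n)$-bit words. *Depth* is parallel time. *Work* is the total number of operations, so it also bounds sequential time.

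**Fact 2.** *The following can be done deterministically.*

*(a) Testing chordality and finding a perfect order takes $O(n^2\log^2 n)$ work and $O(\log^2 n)$ depth (Klein, 1996).*

*(b) The integer or Boolean product of two $n\times n$ zero-one matrices takes $O(n^{\omega+\varepsilon})$ work and $O(\log n)$ depth, by recursive bilinear algorithms. Transitive closure takes $O(n^{\omega+\varepsilon})$ work and $O(\log^2 n)$ depth, by repeated squaring.*

## 3 A New Criterion for Extendability

We first direct certain edges by a local rule. If $G$ is extendable, the other edges form a chordal graph. We then show that propagating a single rule inside this graph reveals every remaining obstruction.

### 3.1 Splitting off a Chordal Graph

Define
$$S(v)=\{x : x\to v\leftarrow y \text{ is a v-structure of } G \text{ for some } y\}.$$
Vertices with the same set $S(\cdot)$ form a *class*. Let $H$ be the undirected graph on $V$ consisting of all edges of $G$ inside classes, with directions ignored. The other edges are *cross edges*.

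If $x\in S(v)$, then $x$ and $v$ lie in different classes, because $x\notin S(x)$. Hence **every unshielded triple that uses an edge of $H$ is open**. In particular, this applies to every three-vertex induced path of $H$.

Direct each cross edge by the first of the following rules that applies, trying both ways of naming its ends $u,v$.

1. If $u\in S(v)$, direct it from $u$ to $v$.
2. If $S(v)\subseteq N(u)$ and $S(u)\not\subseteq N(v)$, direct it from $u$ to $v$.
3. Direct it toward the end with larger $|S(\cdot)|$, breaking ties by vertex number.

Let $C$ be the resulting relation. It contains exactly one direction of each cross edge.

**Lemma 1.** *Every consistent order extends $C$.*

*Proof.* Let $uv$ be a cross edge with $u<v$. Then $v\notin S(u)$. If $u\in S(v)$, rule 1 gives $(u,v)$.

Suppose that $u\notin S(v)$. Every $x\in S(v)$ is adjacent to $u$, since otherwise $(x,v,u)$ would be an open triple with $v$ latest. So $S(v)\subseteq N(u)$. If $S(u)\not\subseteq N(v)$, rule 2 gives $(u,v)$.

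Otherwise rule 3 applies. For any v-structure $x\to u\leftarrow y$, both $x$ and $y$ are earlier neighbors of $v$. The unshielded triple $(x,v,y)$ therefore cannot be open, and so it is a v-structure. This shows $S(u)\subseteq S(v)$. The inclusion is strict because $uv$ is a cross edge, so rule 3 gives $(u,v)$. ∎

The *base relation* $B$ consists of the following pairs:

- **(B1)** all pairs in $A\cup C$;
- **(B2)** $(u,y)$, whenever $(x,u,y)$ is an open triple with $(x,u)\in C$;
- **(B3)** $(x,y)$, whenever $xy$ is an edge of $H$ and $(x,s),(s,y)\in C$ for some $s$.

The premises of (B2) and (B3) do not refer to $B$, so no iteration is involved.

**Lemma 2.** *An order is consistent if and only if it extends $B$ and is perfect for $H$.*

*Proof.* A consistent order extends $B$ by Lemma 1, Definition 1 and transitivity. It is perfect because the three-vertex induced paths of $H$ are open.

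Conversely, let $<$ be perfect and extend $B\supseteq A$. Suppose that $(x,u,y)$ is open and $x,y<u$. By perfectness, one of its edges, say $xu$, is a cross edge. Since $<$ extends $C$, we have $(x,u)\in C$. Then (B2) gives $u<y$, a contradiction. ∎

### 3.2 Reduction to Reachability

Let $F$ be the smallest relation that contains $B$ and satisfies

$$(x,u)\in F \text{ and } x,u,y \text{ is an induced path of } H\quad\Longrightarrow\quad (u,y)\in F. \tag{3}$$

All pairs in $F$ are adjacent in $G$, and every consistent order extends $F$. The next lemma is the central step.

**Lemma 3.** *Let $H$ be chordal, let $F$ be acyclic, and let $W\subseteq V$. Suppose that $s$ is simplicial in $H[W]$ and that $(s,b)\in F$ for some $b\in W$. Then an $F$-path of positive length inside $W$ leads from $s$ to a simplicial vertex of $H[W]$.*

*Proof.* All vertices and neighborhoods in this proof are restricted to $W$. We construct a set $Y\ni b$ that is connected in $H$, and a clique $K$ of $H$ disjoint from $Y$, such that:

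- (i) $(s,y)\in F$ for all $y\in Y$;
- (ii) no vertex outside $Y\cup K$ with an $H$-neighbor in $Y$ belongs to $N[s]$.

*Case 1: $sb$ is an edge of $H$.* Put $Y=\{b\}$ and $K=N_H[s]\setminus\{b\}$. The set $K$ is a clique because $s$ is simplicial. Property (i) is clear. Property (ii) holds because every $H$-neighbor of $b$ lies in the class of $s$.

*Case 2: $sb$ is a cross edge.* Since $F\supseteq C$ is acyclic, $(s,b)\in C$. Let $Y$ be the component containing $b$ of the subgraph of $H$ induced by $\{y:(s,y)\in C\}$. Let $K$ consist of the vertices outside $Y$ that are adjacent to $s$ in $G$ and have an $H$-neighbor in $Y$. Properties (i) and (ii) hold by construction, as $s$ is not in the class of $b$.

Every $x\in K$ lies in the class of $b$, so $xs$ is a cross edge. The maximality of $Y$ then gives $(x,s)\in C$. Suppose that distinct $x,x'\in K$ are nonadjacent. A shortest path $x,y_1,\dots,y_j,x'$ of $H$ with its inner vertices in $Y$ is induced. From $(x,s),(s,y_1)\in C$ and (B3) we get $(x,y_1)\in F$. By (3), the whole path is an $F$-path. Then $s,y_1,\dots,y_j,x',s$ is a cycle of $F$, a contradiction. So $K$ is a clique.

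*Both cases.* By Fact 1(b), the component of $H[W]-K$ containing $Y$ contains a simplicial vertex $t$ of $H[W]$. Let $z_0,\dots,z_\ell=t$ be a shortest path from $Y$ to $t$ in this component. By (i), $(s,z_0)\in F$, which settles the case $\ell=0$.

If $\ell\ge1$, then $z_1\notin N[s]$ by (ii), so $(s,z_0,z_1)$ is open. Hence $(z_0,z_1)\in F$, by (3) in Case 1 and by (B2) in Case 2. The path is induced, so (3) puts its remaining edges into $F$. Thus $s,z_0,\dots,z_\ell$ is the required path. ∎

**Theorem 1.** *$G$ is extendable if and only if $H$ is chordal and $F$ is acyclic. In that case, let $R(v)$ be the set of vertices with an $F$-path to $v$, including $v$ itself. Then $u\preceq v$ if and only if $u\in R(v)$ or $u$ is between two vertices of $R(v)$.*

*Proof.* A consistent order is perfect for $H$ and extends $F$, so both conditions are necessary.

Assume that they hold. Call a vertex *removable* from $W\subseteq V$ if it is simplicial in $H[W]$ and has no $F$-successor in $W$. By Lemma 3 and acyclicity, every simplicial vertex of $H[W]$ has an $F$-path, possibly of length zero, to a removable vertex. Hence every nonempty $W$ has a removable vertex. Start with $W=V$ and delete removable vertices until $W$ is empty. The reverse of the deletion order is perfect and extends $F$, so it is consistent by Lemma 2.

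The "if" part of the second statement follows from (1). For the converse we adapt an argument of Farber and Jamison (1986). First delete only removable vertices outside $R(v)$, for as long as possible, and let $W\supseteq R(v)$ be the set that remains.

Every simplicial vertex of $H[W]$ lies in $R(v)$. Indeed, it has an $F$-path to a removable vertex, and all removable vertices now lie in $R(v)$. Completing the deletion process gives a consistent order with $W$ as an initial segment. So $u\preceq v$ implies $u\in W$.

Let $u\in W\setminus R(v)$. Then $u$ has nonadjacent neighbors $x,y$ in $H[W]$. A minimal $x$–$y$ separator $K$ of $H[W]$ is a clique containing $u$. By Fact 1(b), the components of $H[W]-K$ containing $x$ and $y$ contain simplicial vertices $r$ and $r'$ of $H[W]$. Both lie in $R(v)$. Shortest paths from $u$ to $r$ and to $r'$ through these two components join to form an induced path. So $u$ is between $r$ and $r'$. ∎

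## 4 A Parallel Algorithm for Extensions and Maximal Orientations

Evaluating (3) directly is a reachability problem on up to $\Theta(n^2)$ pairs. We first reduce it to a constant number of Boolean matrix products of dimension $O(n)$. We then construct an extension without the deletion process used in Theorem 1.

### 4.1 Factorizing Betweenness

Fix a perfect order of $H$. For each $z$ with $K_z\neq\emptyset$, define up to two components of $H-K_z$:

- $Z_z$ is the component containing $z$;
- $Z'_z$ is the component containing the clique $K_{p(z)}\setminus K_z$, if this clique is nonempty.

We call these components *blocks*. They form a list of length at most $2n$, possibly with repetitions. Both $Z_z$ and $Z'_z$ have boundary $K_z$, since each contains a vertex adjacent to all of $K_z$. For $Z'_z$ this follows from (2).

**Lemma 4.** *A vertex $u$ is between $x$ and $y$ if and only if there are disjoint blocks $Z\ni x$ and $Z'\ni y$ with $u\in\partial Z=\partial Z'$. All blocks can be computed with one Boolean product, $O(n^2\log n)$ further work and $O(\log n)$ depth.*

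*Proof.* Two such blocks are different components of $H-\partial Z$. Shortest paths from $u$ to $x$ through $Z$ and from $u$ to $y$ through $Z'$ together form an induced path.

Conversely, let $u$ be an inner vertex of an induced $x$–$y$ path. The vertex $u$ and the vertices off the path together separate $x$ from $y$. A minimal separator $K$ inside this set must contain $u$. By Fact 1(a), $K$ is a clique, and the components of $H-K$ containing $x$ and $y$ have boundary $K$. We show that both are blocks.

Let $q$ be the latest vertex of $K$. Let $Z$ be one of the two components, and let $z$ be its earliest vertex.

- Suppose that $z>q$. For $w\in K$, an inner vertex of a shortest $w$–$z$ path through $Z$ would be later than both ends, contrary to (1). So $K\subseteq K_z$. Also $K_z\subseteq K$, by the choice of $z$. Hence $K=K_z$, $p(z)=q$ and $Z=Z_z$.
- Suppose that $z<q$. Then $q$ is the latest vertex of a shortest $z$–$q$ path through $Z$. So $Z$ meets $K_q$.

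As $K_q$ is a clique, at most one of the two components falls under the second case. So one of them is $Z_z$ for some $z$ with $K_z=K$ and $p(z)=q$. The other either falls under the first case too or equals $Z'_z$.

To compute the blocks, use one Boolean product to test $K_w\subseteq K_z$ for all $w,z$. For each $K=K_z$, take a copy of the elimination forest and cut the edge from $w$ to $p(w)$ whenever $K_w\subseteq K$. We claim that two vertices outside $K$ are connected in $H-K$ exactly when they are connected in the cut forest.

If $y\in K_w\setminus K$, then by (2) the pointers lead from $w$ to $y$, and $y\in K_{w'}$ for every vertex $w'$ visited before $y$. None of these forest edges is cut, which proves one direction.

For the other direction, put $Q_w=(K_w\cup\{w\})\setminus K$. If the edge from $w$ to $p(w)$ is not cut, then the cliques $Q_w$ and $Q_{p(w)}$ intersect, again by (2). So the cliques along a path of the cut forest have a connected union in $H-K$. This proves the claim.

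Pointer jumping finds the trees of all cut forests within the stated bounds. ∎

Define three Boolean matrices, with rows indexed by blocks and columns by vertices:

- $I[Z,y]=1$ if $y\in Z$;
- $J[Z,u]=1$ if $u\in\partial Z$;
- $L[Z,x]=1$ if $x$ lies in a block that is disjoint from $Z$ and has the same boundary.

Disjointness and equality of boundaries can be tested for all pairs of blocks by Boolean products. So $L$ is obtained from $I$ and $J$ by a constant number of products. By Lemma 4, $u$ is between $x$ and $y$ if and only if $L[Z,x]=J[Z,u]=I[Z,y]=1$ for some $Z$.

With $\wedge$ and $\vee$ taken entrywise, define

$$\Phi(X)=X\vee\big((LX)\wedge J\big)^{\mathsf T}I,\qquad \Psi(X)=X\vee J^{\mathsf T}\big((LX)\wedge(IX)\big).$$

The operator $\Phi$ adds $(u,y)$ whenever $u$ is between $x$ and $y$ for some $x$ with $(x,u)\in X$. The operator $\Psi$ adds $(u,v)$ whenever $u$ is between two $X$-predecessors of $v$.

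**Lemma 5.** *Let $H$ be chordal and let $X=\Phi(\Phi(B))$. Then $G$ is extendable if and only if $X$ is acyclic. In that case $\preceq$ equals $\Psi(X^*)$, where $X^*$ is the reflexive transitive closure of $X$.*

*Proof.* By (1), a perfect order that extends a relation also extends its image under $\Phi$. So every consistent order extends $X$.

Next we show $F\subseteq X$. A pair in $F\setminus B$ is the last edge of an unshielded walk $w_0,\dots,w_j$ of $H$ with $(w_0,w_1)\in B$ and $j\ge2$. By Fact 1(c), this walk is an induced path. Hence $(w_1,w_i)\in\Phi(B)$ for all $i\ge2$, which settles $j=2$. For $j\ge3$, we have $(w_1,w_{j-1})\in\Phi(B)$, and $w_{j-1}$ is between $w_1$ and $w_j$. So $(w_{j-1},w_j)\in X$.

The first claim now follows from Theorem 1. If $G$ is extendable, then $X^*$ is contained in $\preceq$, and by (1) so is $\Psi(X^*)$. Conversely, Theorem 1 says that $\preceq$ equals $\Psi(F^*)$, which is contained in $\Psi(X^*)$. ∎

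### 4.2 From the Maximal Orientation to an Extension

The algorithms of Chickering (1995) and Wienöbst et al. (2021) derive the maximal orientation from an extension. We proceed in the opposite direction.

Let $G$ be extendable and let $M=\mathrm{MPDAG}(G)$. A *bucket* is a component of the undirected part of $M$. By Lemma 1, all cross edges are directed in $M$, so each bucket lies within one class. The following properties are part of Theorem 1 of Fang et al. (2022). We include a short proof.

**Lemma 6.** *Let $a\to b$ be an arc of $M$, and let $U$ be the bucket of $b$.*

*(a) If $a\notin U$, then $a\to c$ is an arc of $M$ for every $c\in U$.*

*(b) $N[b]\cap U\subseteq N[a]$.*

*Proof.* (a) Let $b-c$ be undirected in $M$. If $a\not\sim c$, the open triple $(a,b,c)$ gives $b\preceq c$, which is impossible. So $a\sim c$. This edge is directed because $a\notin U$, and $c\to a$ would give $c\preceq b$. Hence $a\to c$. Repeat the argument along undirected paths.

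(b) Let $W=(N[b]\cap U)\setminus N[a]$, and note that $b\notin W$. For $w\in W$, the open triple $(a,b,w)$ gives $a\preceq b\preceq w$. Let $w-c$ be undirected in $M$, so that $c\ne a,b$. If $c\not\sim b$, the triple $(b,w,c)$ gives $w\preceq c$. If $c\sim a$, the triple $(a,c,w)$ gives $c\preceq w$. Both are impossible, so $c\in W$. Thus $W$ is a proper subset of $U$ that is closed under undirected edges, and it must be empty. ∎

Let $\sigma$ be any perfect order of $H$. Sort each bucket $U$ lexicographically by closed neighborhoods. That is, place $u$ before $w$ if the $\sigma$-earliest vertex in the symmetric difference of $N[u]\cap U$ and $N[w]\cap U$ belongs to $N[u]$. Break ties by increasing number of definite ancestors, and then by $\sigma$.

Let $D$ direct the edges inside buckets from earlier to later in these sorted orders, and all other edges as in $M$.

**Lemma 7.** *$D$ is a consistent extension of $G$.*

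*Proof.* *Arcs.* Let $a\to b$ be an arc of $M$ inside a bucket. By Lemma 6(b), $a$ comes lexicographically before $b$ or ties with it. In a tie, $a$ has fewer definite ancestors. So $D$ contains all arcs of $M$, and hence all of $A$.

*Acyclicity.* No cycle of $D$ lies inside a bucket. Suppose that a cycle passes through several buckets. By Lemma 6(a), the tails of its arcs between buckets form a closed directed walk in $M$, which is impossible.

*V-structures.* Let $x\to u\leftarrow y$ be a v-structure of $D$, and let $U$ be the bucket of $u$. If $x,y\notin U$, both arcs belong to $M$, so this is a v-structure of $G$. If exactly one of $x,y$ lies in $U$, then Lemma 6(a) makes them adjacent, which is impossible.

Finally, suppose that $x,y\in U$, and assume $y<_\sigma x$. Perfectness gives $u<_\sigma x$. The sets $N[x]\cap U$ and $N[u]\cap U$ differ at $y$, which belongs only to the second. Since $x$ was placed before $u$, there is a vertex $z\in (N[x]\cap U)\setminus N[u]$ with $z<_\sigma y$. Then $z$ and $u$ are nonadjacent $H$-neighbors of $x$ that both precede $x$ in $\sigma$. This contradicts perfectness. ∎

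### 4.3 The Algorithm

> **Algorithm 1.** Input: a PDAG $G$.
>
> 1. Compute the sets $S(v)$, the graph $H$, and the relations $C$ and $B$.
> 2. If $H$ is not chordal, return $\bot$. Otherwise find a perfect order $\sigma$.
> 3. Compute the blocks and the matrices $I,J,L$.
> 4. Compute $X=\Phi(\Phi(B))$ and $X^*$. If $X$ has a cycle, return $\bot$.
> 5. Set ${\preceq}=\Psi(X^*)$ and read off $M=\mathrm{MPDAG}(G)$.
> 6. Find and sort the buckets of $M$, and construct $D$.
> 7. Return $D$, $M$ and $\preceq$.

**Theorem 2 (main result).** *Algorithm 1 solves EXT and MAX-ORIENT, and for extendable inputs it finds all definite ancestral relations. For every fixed $\varepsilon>0$, it can be implemented deterministically with $O(n^{\omega+\varepsilon})$ work and $O(\log^2 n)$ depth. More precisely, it uses a constant number of Boolean matrix products of dimension $O(n)$, two transitive closures on $n$ vertices, and $O(n^2\log^2 n)$ further work.*

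*Proof.* Correctness follows from Theorem 1 and Lemmas 5 and 7.

For step 1, let $\overline N$ be the matrix of distinct nonadjacent pairs. Then $x\in S(v)$ if and only if $A[x,v]=(\overline NA)[x,v]=1$. The tests $S(u)\subseteq S(v)$ and $S(u)\subseteq N(v)$, for all $u,v$, each take one Boolean product with a complemented factor. Together with the sizes $|S(v)|$, they determine $H$ and $C$.

An adjacent pair $(u,y)$ satisfies (B2) if and only if $(\overline NC')[y,u]=1$, where $C'=C\setminus A$ if $(y,u)\in A$ and $C'=C$ otherwise. This takes two products. Condition (B3) is read from the product $CC$.

Step 2 is Fact 2(a). Step 3 is covered by Lemma 4 and the discussion after it. Steps 4 and 5 take a constant number of products and one transitive closure. The second transitive closure finds the buckets.

The sorting in step 6 takes $O(\log n)$ rounds of $O(n)$ comparisons (Cole, 1988). Each comparison costs $O(n)$ work and $O(\log n)$ depth. The remaining operations are entrywise or are sums of rows or columns. Fact 2(b) now gives the stated bounds. ∎

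## 5 Limits to Further Improvement

By the reduction of Wienöbst et al. (2021), an exponent below $\omega$ for EXT would give one for triangle detection. For MAX-ORIENT and for the decision problem, Theorems 1 and 2 are matched by two elementary reductions.

**Theorem 3.**

*(a) For every constant $c>2$, MAX-ORIENT is solvable in time $n^{c+o(1)}$ if and only if Boolean matrix multiplication is. This also holds if the input is promised to be extendable.*

*(b) Deciding whether a PDAG is extendable is NL-complete.*

*Proof.* (a) One direction follows from Theorem 2, since a transitive closure takes $O(\log n)$ Boolean products.

For the other, let $P,Q$ be Boolean $n\times n$ matrices. Take the complete graph on the $3n$ vertices $x_i,y_j,z_\ell$. Direct $x_i\to y_j$ if $P[i,j]=1$ and $y_j\to z_\ell$ if $Q[j,\ell]=1$, and leave all other edges undirected. There are no unshielded triples, so the consistent orders are all the orders that extend the arcs. The graph is therefore extendable, and $x_i\preceq z_\ell$ holds exactly when $(PQ)[i,\ell]=1$.

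(b) Membership in $S(v)$, $H$, $C$ and $B$ is decidable in logarithmic space. By Fact 1(c), $H$ is nonchordal exactly when some unshielded walk of positive length returns to its first vertex. Such a walk can be guessed in logarithmic space.

A pair belongs to $F$ exactly when it lies in $B$ or is the last edge of an unshielded walk of $H$ whose first edge lies in $B$. So a cycle of $F$ can be guessed pair by pair, with each pair verified by guessing such a walk. By Theorem 1, nonextendability is in NL. Extendability is then in NL because NL = coNL (Immerman, 1988; Szelepcsényi, 1988).

For hardness, take a DAG with distinct vertices $s,t$. Add two vertices $a,b$ and the edges $t\to a$, $a-b$ and $b\to s$. The result is a PDAG. The direction $b\to a$ creates a v-structure. The direction $a\to b$ creates none, and it closes a cycle exactly when $s$ reaches $t$. So the PDAG is extendable if and only if $s$ does not reach $t$, and deciding this is NL-complete. ∎

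## 6 Application to Sparse Graphs

This section concerns sequential time. Like Chickering (1995) and Wienöbst et al. (2021), we process the vertices along a topological order of an extension. The saving comes from handing the dense parts of the graph to Algorithm 1. Edge data are kept in a lazily initialized $n\times n$ table, which gives deterministic constant-time access. We use two known results.

**Fact 3** (Meek, 1995). *For extendable $G$, the graph $\mathrm{MPDAG}(G)$ results from repeatedly replacing $u-v$ by $u\to v$ whenever one of the following holds:*

- *(R1) $a\to u$ for some $a\not\sim v$;*
- *(R2) $u\to w\to v$ for some $w$;*
- *(R3) $u$ is joined by undirected edges to both parents of a v-structure at $v$;*
- *(R4) $a\to b\to v$ for some $a,b\in N(u)$ with $a\not\sim v$.*

**Fact 4** (Chickering, 1995; Andersson et al., 1997). *Given a DAG $D$, one can partition its vertices in time $O(n+m)$ into chain components, each inducing a chordal skeleton, with the following property. The DAGs with the skeleton and v-structures of $D$ are exactly those obtained by keeping all arcs between components and orienting each component acyclically without v-structures.*

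### 6.1 Processing One Vertex or One Subtree

Suppose that some $D\in[G]$ is given. By Fact 4, the maximal orientation can be computed separately in each chain component. In this subsection we therefore assume that $G$ has a chordal skeleton and no v-structures. Every unshielded triple is then open.

Fix a topological order of $D$. It is perfect for the skeleton, and it defines the cliques $K_v$ and the elimination forest. Put $k=1+\max_v|K_v|$. Let $P(v)\subseteq K_v$ be the set of parents of $v$ in $\mathrm{MPDAG}(G)$. Let $P_0(v)$ consist of the vertices $u\in K_v$ such that $(u,v)\in A$ or

$$\text{there are } b\in K_v \text{ and } a\in P(b) \text{ with } a\in N[u]\setminus K_v. \tag{4}$$

**Lemma 8.** $P(v)=P_0(v)\cup\bigcup_{w\in P_0(v)}\big(P(w)\cap K_v\big)$.

*Proof.* In (4), we have $a<b<v$ and $a\notin K_v$, so $a\not\sim v$. The triple $(a,b,v)$ gives $a\preceq b\preceq v$. The triple $(a,u,v)$ then gives $u\preceq v$. By transitivity, the right side is contained in $P(v)$.

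For the converse, use induction on the sequence in which Fact 3 creates arcs into $v$. Rule R1 yields (4) with $b=u$. Rule R4 yields (4) directly, and R3 never applies. In R2, we have $u\in P(w)\cap K_v$, where $w$ belongs to the right side by induction. So $u\preceq w\preceq w'$ for some $w'\in P_0(v)$. Since $K_v$ is a clique, $u\in P(w')$. ∎

For $u\in N[b]$, put $c(b,u)=|P(b)\cap N[u]|$. If $u\le b$, this equals $|P(b)|$. If $u>b$, it equals $|P(b)\cap K_u|$. To *process* $v$ means to compute $P(v)$ and the numbers $c(b,v)$ for all $b\in K_v$. Fix a constant $\mu$ with $\omega<\mu\le3$.

**Lemma 9.** *Suppose that all vertices earlier than $r$ have been processed.*

*(a) The vertex $r$ can be processed in time $O(1+|K_r|^2)$.*

*(b) Let $Y$ be a connected subtree of the elimination forest with root $r$. All vertices of $Y$ can be processed in time $O\big((|Y|+|K_r|)^\mu+k|K_r|\big)$.*

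*Proof.* (a) Compute $c(b,r)=|P(b)\cap K_r|$ for each $b\in K_r$. For $u\in K_r$ we have $K_r\subseteq N[u]$. So (4) holds for $v=r$ exactly when $c(b,u)>c(b,r)$ for some $b\in K_r$. Lemma 8 can now be evaluated by inspecting all pairs in $K_r$.

(b) By (2), $K_v\subseteq Y\cup K_r$ for every $v\in Y$. In particular, a vertex outside $K_r$ that is earlier than $r$ has no neighbor in $Y$. We summarize the effect of these vertices by at most one witness for each $b\in K_r$.

For each $b\in K_r$ with $P(b)\not\subseteq K_r$, let $u_b$ be the latest $u\in K_r$ with $c(b,u)>c(b,r)$. The choice $u=b$ qualifies, so $u_b\ge b$. Scan $P(b)$ to find a neighbor $a_b$ of $u_b$ outside $K_r$. Finding all these witnesses takes time $O(k|K_r|)$.

If $u\in K_r$ is adjacent to some vertex of $P(b)\setminus K_r$, then $u\sim a_b$. Indeed, $u\le u_b$ and $a_b<b\le u_b$, so both $u$ and $a_b$ lie in the clique $K_{u_b}\cup\{u_b\}$.

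Let $G'$ be the subgraph of $G$ induced by $Y$, $K_r$ and the witnesses. In $G'$, also direct $a\to b$ for every $b\in K_r$ and every $a\in P(b)$ that is present. Every consistent order of $G$ restricts to one of $G'$. So $G'$ is extendable, and every arc of $M'=\mathrm{MPDAG}(G')$ is an arc of $\mathrm{MPDAG}(G)$.

Conversely, we show by induction along the order that $M'$ contains the arcs from $P(v)$ to $v$ for every $v\in Y$. Consider $u,b,a$ as in (4).

- If $b\in Y$, then $a\to b$ is in $M'$ by induction.
- If $a,b\in K_r$, then $a\to b$ is in $G'$.
- If $b\in K_r$ and $a\notin K_r$, then $a$ has no neighbor in $Y$, so $u\in K_r$. Hence (4) also holds with $a_b$ in place of $a$, and $a_b\to b$ is in $G'$.

In each case the two open triples in the proof of Lemma 8 force $u\to v$ in $M'$. So $M'$ contains all arcs from $P_0(v)$ to $v$. For $w\in P_0(v)$, the arcs from $P(w)\cap K_v$ to $w$ are in $M'$ by construction or by induction. Transitivity and Lemma 8 complete the induction.

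The graph $G'$ has at most $|Y|+2|K_r|$ vertices, so Theorem 2 computes $M'$ in the stated time. One integer matrix product indexed by $Y\cup K_r$ then gives all the numbers $c(b,v)=|P(b)\cap K_v|$. ∎

### 6.2 The Resulting Bounds

**Theorem 4.** *For every fixed $\varepsilon>0$, there are deterministic algorithms with the following guarantees.*

*(a) Given $G$ and some $D\in[G]$, the maximal orientation can be computed in time $O(n+mk^{(\omega-1)/2+\varepsilon})$, where $k$ is the clique number of the skeleton. In particular, time $O(n+m^{(\omega+3)/4+\varepsilon})$ suffices.*

*(b) For arbitrary $G$, both EXT and MAX-ORIENT can be solved in time $O(n+m^{2\omega/(\omega+1)+\varepsilon})$.*

*Proof.* (a) Work in one chain component, with the notation of Section 6.1. Put $\theta=k^{(\mu-1)/2}$, and call $v$ *heavy* if $|K_v|>\theta$. Since $\sum_v|K_v|=m$, at most $m/\theta$ vertices are heavy. Consider a maximal subtree of heavy vertices in the elimination forest, with $h$ vertices and root $r$. As $p(r)$ is not heavy, (2) gives $|K_r|\le\theta+1$.

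- If $h\le\theta$, every vertex $v$ of the subtree has $|K_v|\le2\theta+1$. Process these vertices one at a time.
- If $\theta<h\le k$, process the subtree by Lemma 9(b), in time $O(hk^{\mu-1})$.
- If $h>k$, cut a closed walk that traverses each edge of the subtree twice into $O(h/k)$ pieces of at most $k$ steps. The pieces span subtrees with at most $k+1$ vertices each. Processing each by Lemma 9(b) takes total time $O(hk^{\mu-1})$. Overlaps merely recompute the same values.

Process all nonheavy vertices one at a time. Schedule the tasks in the order of their roots, where a single vertex counts as its own root. Every vertex belongs to a task whose root is no later than the vertex itself, so the hypothesis of Lemma 9 always holds.

The single vertices cost $O(n+m\theta)$ in total. The subtrees cost $O((m/\theta)k^{\mu-1})=O(m\theta)$. Sum over the chain components and take $\mu$ close to $\omega$. The second bound follows from $k=O(\sqrt m)$ for $m\ge1$.

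(b) Let $X,Y$ be relations consisting of adjacent pairs. The numbers
$$|\{w:(w,u)\in X,\ (w,v)\in Y\}|,\qquad u\sim v,$$
can be computed in the claimed time by the method of Alon, Yuster and Zwick (1997). With $\Delta=m^{(\omega-1)/(\omega+1)}$, list the triangles containing a vertex of degree at most $\Delta$ in time $O(m\Delta)$. Count the others by a matrix product of dimension $O(m/\Delta)$.

A constant number of such counts determines $H$ and $B$:

- An arc $x\to v$ has $x\in S(v)$ exactly when $x$ is not adjacent to all the other parents of $v$.
- The numbers $|S(u)\cap S(v)|$ and $|S(u)\cap N(v)|$ for $u\sim v$ determine $H$ and $C$.
- Condition (B2) asks whether $u$ has a predecessor outside $N[y]$ in $C$ or in $C\setminus A$, as in the proof of Theorem 2.
- Condition (B3) asks whether a count is positive.

The counts also give, for each $u$, the number $\nu(u)$ of nonadjacent pairs of $H$-neighbors of $u$.

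Now, following Dor and Tarsi, repeatedly delete a vertex $s$ that has $\nu(s)=0$ and no remaining $B$-successor. For each remaining $H$-neighbor $u$ of $s$, we have $N_H[s]\subseteq N_H[u]$ in the current graph. So the deletion lowers $\nu(u)$ by exactly $\deg_H(u)-\deg_H(s)$, with degrees taken just before it. The whole process therefore takes time $O(n+m)$.

If all vertices are deleted, the reverse order is consistent by Lemma 2. If the process stops at a nonempty set $W$, then $G$ is not extendable, because the latest vertex of $W$ in a consistent order could have been deleted. This solves EXT.

For MAX-ORIENT, apply (a) to the extension just found. Its cost is within the bound, since $(\omega+3)/4\le2\omega/(\omega+1)$ for $2\le\omega\le3$. ∎

## 7 Conclusions

Extendability and maximal orientation reduce to a constant number of Boolean matrix products and transitive closures, together with standard operations on a chordal graph. This removes both the cubic cost and the sequential dependencies of the earlier algorithms. It also identifies the exponent of maximal orientation with that of Boolean matrix multiplication and shows that extendability is NL-complete.

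The results are asymptotic, and we have not evaluated the algorithms experimentally. We do not know whether the exponents in Theorem 4 are optimal, or whether those bounds can be attained with polylogarithmic depth.

## References

- J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
- N. Alon, R. Yuster and U. Zwick. Finding and counting given length cycles. *Algorithmica* 17, 1997.
- S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25, 1997.
- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- R. Cole. Parallel merge sort. *SIAM Journal on Computing* 17, 1988.
- G. A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 25, 1961.
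- D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.
- Z. Fang, R. Zhao, Y. Liu and Y. He. On the representation of causal background knowledge and its applications in causal inference. arXiv:2207.05067, 2022.
- M. Farber and R. E. Jamison. Convexity in graphs and hypergraphs. *SIAM Journal on Algebraic and Discrete Methods* 7, 1986.
- M. C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.
- N. Immerman. Nondeterministic space is closed under complementation. *SIAM Journal on Computing* 17, 1988.
- P. N. Klein. Efficient parallel algorithms for chordal graphs. *SIAM Journal on Computing* 25, 797–827, 1996.
- M. Luttermann, M. Wienöbst and M. Liśkiewicz. Practical algorithms for orientations of partially directed graphical models. *CLeaR*, PMLR 213, 259–280, 2023.
- C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
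- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
- R. Safaeian, S. Salehkaleybar and M. Tabandeh. Fast causal orientation learning in directed acyclic graphs. arXiv:2205.13919, 2022.
- R. Szelepcsényi. The method of forced enumeration for nondeterministic automata. *Acta Informatica* 26, 1988.
- M. Wienöbst, M. Bannach and M. Liśkiewicz. Extendability of causal graphical models: Algorithms and computational complexity. *UAI*, PMLR 161, 1248–1257, 2021.
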